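# A SHORT PROOF THAT DEGENERACY TESTING IS NP-COMPLETE

Claude

*Autonomous unpublished manuscript*

A single reduction from satisfiability shows that degeneracy testing in linear programming is NP-complete. It uses neither the subset sum problem nor large numbers, and so also gives NP-completeness in the strong sense.

*Degeneracy testing, linear programming, NP-complete, satisfiability, network flow*

## 1. Degeneracy testing

Let $A$ be an $m \times n$ integer matrix of rank $m$, let $b$, $c$ be integer vectors, and consider the linear program

$$
\begin{aligned}
\text{minimize}\quad & cx,\\
\text{subject to}\quad & Ax=b,\quad x\ge 0.
\end{aligned}
\tag{1}
$$

A *basis* is a nonsingular submatrix $B$ formed by $m$ columns of $A$. It is *feasible* if $B^{-1}b\ge 0$, and *degenerate* if $B^{-1}b$ has a zero entry. *Degeneracy testing* asks whether (1) has a degenerate basis, feasible or not.

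Chandrasekaran, Kabadi and Murty [2] proved this problem NP-complete. They pass from subset sum to a problem of equal partial sums, and then quote a degeneracy criterion for transportation problems. For polytopes given by inequalities, NP-completeness was found independently by Dyer [9], and strong NP-completeness by Fukuda, Liebling and Margot [11]. These two results are quoted from the survey [12], and their proofs are not compared here.

The simplest earlier argument known to me is the familiar one that cuts a cube by a knapsack hyperplane, so that degeneracy occurs when the hyperplane meets a corner (compare [1, Lemma 2.1]). If the hardness of subset sum is granted, this step is shorter than the proof below. However, it only restates subset sum, and all the hardness lies in the theorem granted. Karp [13] reaches that theorem from satisfiability in four reductions. The shorter textbook route [6] starts from three-literal clauses, encodes them in the digits of long integers, adds filler integers, and checks that no carries occur.

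The simplification here is to remove that whole stage. The linear program is a flow problem on the graph of literals and clauses, with two nodes added. The only hardness result used is Cook's theorem.

Several ingredients are old. The relation between bases and spanning trees is classical [7]. The network is in the spirit of the hardness proofs for splitting a graph into connected parts of balanced weight [3,4,10]. The extra clauses used below are the standard device for turning satisfiability into a hitting set problem. For a different notion of degeneracy, in bimatrix games, Du [8] gave a direct reduction from 3-satisfiability using exponentially small perturbations.

The *literals* of the Boolean variables $u_1,\dots,u_p$, $p\ge1$, are the $2p$ symbols $u_i,\bar u_i$. A *clause* is a nonempty set of literals. *Satisfiability* asks whether some truth assignment makes at least one literal true in each of a given list of clauses. Cook's theorem [5,13] states that this problem is NP-complete. We may assume that the list includes the $p$ clauses $\{u_i,\bar u_i\}$, since every assignment satisfies them.

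Form a network with a node for each literal, a node for each clause, and two nodes $T$ and $F$. Draw arcs from both $T$ and $F$ to every literal, and from every literal to each clause containing it. **Each literal demands 1 unit, each clause demands $p+1$ units, $F$ supplies $p$ units, and $T$ supplies the rest.** Thus $F$ can serve half of the literals, but cannot afford a clause.

Writing $t_\ell$, $f_\ell$, $x_{\ell C}$ for the flows on the arcs $T\to\ell$, $F\to\ell$, $\ell\to C$, the constraints are

$$
\begin{aligned}
\sum_{\ell} f_\ell&=p,\\
t_\ell+f_\ell-\sum_{C\ni \ell}x_{\ell C}&=1 &&\text{for each literal } \ell,\\
\sum_{\ell\in C}x_{\ell C}&=p+1 &&\text{for each clause } C,\\
t,\ f,\ x&\ge 0.
\end{aligned}
\tag{2}
$$

Let $m$ be the number of equations. Every node except $T$ has one, so there are $m+1$ nodes. Arc directions are ignored when speaking of trees and components.

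Every spanning tree gives a basis. Indeed, order the nodes other than $T$ by their distance from $T$ in the tree, and match each with its tree arc toward $T$. The resulting matrix is triangular with diagonal entries $\pm1$. As the network is connected, (2) has rank $m$.

**Lemma.** *The following are equivalent.*

(a) *The clauses are satisfiable.*

(b) *System (2) has a degenerate feasible basis.*

(c) *System (2) has a degenerate basis.*

**Proof.** Assume (a), and fix a satisfying assignment. Attach the false literals to $F$, the true literals to $T$, and each clause to one of its true literals. This gives two disjoint trees covering all nodes. Send each literal and clause its demand from the root, $T$ or $F$, of its tree. Then $F$ sends exactly $p$ units, so the flow satisfies (2). An arc from $T$ to a false literal joins the two trees into a spanning tree, and carries no flow. This proves (b), which trivially implies (c).

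Assume (c). The basic solution, whatever its signs, is nonzero on at most $m-1$ arcs. These cannot connect all $m+1$ nodes, so they leave a component $K$ not containing $T$. No flow enters or leaves $K$, so its total demand equals its total supply. Every literal and clause has positive demand, hence $F\in K$ and this total is $p$. Therefore $K$ contains no clause, and exactly $p$ literals.

Each clause has an arc with nonzero flow from one of its literals. That literal lies in the same component as the clause, hence outside $K$. So the $p$ literals outside $K$ meet every clause. In particular they meet each of the $p$ pairs $\{u_i,\bar u_i\}$, necessarily once. Making them true proves (a). ∎

**Theorem.** *Degeneracy testing is NP-complete, even in the strong sense, that is, with the data written in unary.*

**Proof.** Given $m$ columns of $A$, Gaussian elimination checks in polynomial time whether they form a degenerate basis. So the problem is in NP. System (2), with objective zero, is an instance of (1) whose data are at most $p+1$ in absolute value. It can be written down in polynomial time, even in unary. By the lemma, it is degenerate exactly when the clauses are satisfiable. ∎

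Feasibility of a basis can also be checked in polynomial time, so part (b) of the lemma gives the following.

**Corollary 1.** *Deciding whether (1) has a degenerate feasible basis is strongly NP-complete.*

## 2. Extreme point with a prescribed objective value

The second problem in [2] asks whether (1) has a basic feasible solution with $cx=\theta$, for a given rational $\theta$. Its strong NP-completeness is due to [11]; see [12]. The same network proves it.

**Corollary 2.** *Deciding whether (1) has a basic feasible solution with a prescribed objective value is strongly NP-complete.*

**Proof.** A basis is again a certificate. Delete the first equation of (2), take $\sum_\ell f_\ell$ as the objective, and put $\theta=p$. The remaining equations describe the network with $F$ merged into $T$, and so have rank $m-1$.

If the clauses are satisfiable, the two trees in the lemma merge into a spanning tree. Their flow is then a basic feasible solution of value $p$. Conversely, a basic feasible solution of value $p$ solves (2) with at most $m-1$ nonzero entries. This is all that was used in deriving (a) from (c). ∎

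## 3. Transportation problem

A corollary in [2] says that degeneracy testing remains NP-complete for transportation problems, in which every source is joined to every sink. The reduction of Section 1 does not give this special case. For completeness, here is a proof from subset sum. It is the knapsack argument mentioned above, written with two sources, and is not new.

Subset sum asks, for positive integers $d_0,d_1,\dots,d_p$ in binary, whether $\sum_{j\in I}d_j=d_0$ for some $I\subseteq\{1,\dots,p\}$. It is NP-complete [6,13]. We may assume $d_0<D=d_1+\dots+d_p$, as the other cases are trivial. Take supplies $d_0$, $D-d_0$ and demands $d_1,\dots,d_p$. Omitting the redundant equation of the second source leaves the system

$$
\sum_{j=1}^p y_j=d_0,\qquad y_j+z_j=d_j\quad(j=1,\dots,p),\qquad y,z\ge0.
\tag{3}
$$

As in Section 1, spanning trees give bases, and the rank is $p+1$.

A degenerate basic solution has at most $p$ nonzero entries, and at least one in each pair $y_j,z_j$. It therefore has exactly one in each pair. So $y_j\in\{0,d_j\}$ for all $j$, and the first equation exhibits a set $I$.

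Conversely, given $I$, choose $k\in I$. The variables $y_j$ for $j\in I$, $z_j$ for $j\notin I$, and $z_k$ form a spanning tree. Its basic solution has $y_j=d_j$ for $j\in I$, $z_j=d_j$ for $j\notin I$, and $z_k=0$. This basis is feasible and degenerate. ∎
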